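# On Competing with the Best Pruning of an Ensemble in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted Majority, run with one expert for each pruning of an ensemble of $n$ classifiers, predicts almost as well as the best pruning, but it spends time $2^n$ on each trial. Chawla, Li and Scott estimated its weighted sums with Markov chains, and their worst-case bounds remained exponential. We ask whether every algorithm that competes with the best pruning needs exponential time, and show that the answer is no. For each fixed $\epsilon>0$ we give an on-line algorithm that uses time $2^{\tilde O(n^{11/12})}$ per trial and makes at most $(1+\epsilon)\nu+2^{\tilde O(n^{11/12})}$ expected mistakes, where the best pruning makes $\nu$. The examples may be adversarial and the votes may be arbitrary real numbers. For polynomially bounded integer votes, $11/12$ improves to $3/4$. We also give a polynomial-time algorithm that makes $O(n\nu+n^2)$ mistakes.

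**Keywords:** Weighted Majority, ensemble pruning, mistake bounds, agnostic learning, halfspaces, lattice basis reduction

## 1 Introduction

Discarding some members of a boosted ensemble can improve its accuracy [22]. The Weighted Majority algorithm (WM [20]) offers a way to obtain this improvement without knowing which members to discard. If all $2^n$ prunings serve as experts, its randomized version makes $(1+\epsilon)\nu+O(n)$ expected mistakes. For prunings of a single decision tree, the required sums can be computed efficiently [16]. For ensembles, Chawla, Li and Scott [6] proposed estimating them by Markov chain Monte Carlo (MCMC), but their mixing time bound is exponential in the worst case.

That approach tries to reproduce WM's predictions. We ask only for its competitive ratio: *can an on-line algorithm stay within a constant factor of the best pruning if both its time per trial and its additive number of mistakes are $2^{o(n)}$?* WM meets the second requirement but not the first. For $\pm1$ classifiers, learning the label of each vote pattern separately meets the first but not the second.

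Our main result (Theorem 10) meets both, with ratio $1+\epsilon$ and with time and additive term
$$\exp\big(O(n^{11/12}\ln^3 n)\big).$$
It assumes nothing about the distribution, margin or precision of the votes.

The proof has two parts. First we give an on-line algorithm for halfspaces with margin $2^{-b}$, at cost $2^{\tilde O(bn^{3/4})}$. It sorts the examples into batches with well-behaved moments. If few examples in a batch lie near the target hyperplane, a low-degree polynomial classifies most of them. If many do, then the unlabeled batch reveals a better estimate of the target.

Next we remove the margin. No finite mistake bound is possible for general halfspaces without one, so here we use the fact that prunings are integer vectors. Lattice reduction lets us rewrite each example so that it either has a usable margin or rules out much of the search space.

The same lattice argument gives a polynomial-time algorithm with $O(n\nu+n^2)$ mistakes (Theorem 12). This algorithm is a form of WM over a continuous pool, whose weighted sums MCMC provably estimates in polynomial time.

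Section 2 fixes the model and reviews earlier work. Section 3 develops the margin algorithm, and Section 4 applies it to ensembles. Section 5 lists open problems.

## 2 Related work

### 2.1 The on-line learning model

An ensemble consists of classifiers $h_1,\dots,h_n$ with weights $\beta_1,\dots,\beta_n$. In trial $t$ the learner sees the vector $x_t\in\mathbb R^n$ of weighted votes $\beta_ih_i$ on the current instance. It predicts, and then receives the label $\ell_t\in\{-1,+1\}$. A *pruning* $p\in\{0,1\}^n$ predicts $\operatorname{sign}(p\cdot x_t)$, where $\operatorname{sign}(0)=+1$. Let $\nu$ be the least number of mistakes made by any pruning. Sequences have bounded length, and each example may depend on the random choices made in earlier trials.

A *forecaster* outputs $\hat y_t\in[-1,1]$ and has loss $(1-\ell_t\hat y_t)/2$. This is the probability of a mistake when $+1$ is predicted with probability $(1+\hat y_t)/2$. Our forecasters make random choices only after receiving a label. Over at most $T$ trials, the averaging form of WM has loss within $\sqrt{T\ln N}$ of the best of $N$ forecasters [20, 5].

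We write $\|\cdot\|$ for Euclidean and operator norms, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. Accuracy parameters are constants, on which hidden constants may depend, and $n$ is sufficiently large. Time counts operations on real numbers, with elementary functions, eigendecompositions and continuous random draws available at polynomial cost. Lattice computations use rationals of polynomial length.

### 2.2 Learning halfspaces with noisy labels

Agnostic learning of halfspaces within a constant factor is believed to require superpolynomial time [7]. From independent examples, a factor $O(n)$ is achievable in polynomial time [18]. For margin $\gamma$, kernel methods achieve a constant factor in time $2^{\tilde O(1/\gamma)}$ [25, 2]. This is no better than brute force for prunings, whose margin can be $O(1/n)$ even with $\pm1$ votes. Exponential lower bounds are known for approximating majority functions with fixed features [19], and for correlational statistical queries [13].

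Several recent algorithms pass such barriers by adapting to the data. Diakonikolas, Kane and Ren [9] agnostically learn disjunctions in time $2^{\tilde O(n^{1/3})}$. Alman, Patel and Servedio [1] learn functions of a constant number of halfspaces, without noise, in time $2^{\tilde O(\sqrt n)}$. The closest result we know of is [26], which gives subexponential-time agnostic learners for compositions of halfspaces by methods that use the discreteness of the Boolean cube.

These results concern examples drawn from a fixed distribution. Running times in that model need not carry over to the on-line model [4], and we know of no earlier subexponential on-line algorithm for our problem, even for $\pm1$ votes.

From [1] we borrow the device of drawing Gaussian vectors until one happens to correlate with the target. Our sorting procedure is related to filtering in robust statistics [8], and its analysis uses Blackwell's approachability argument [3]. Recovering directions from derivatives of a characteristic function appears in [14].

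### 2.3 Cutting planes and lattices

Maass and Turán [21] used cutting planes to learn noise-free halfspaces on-line. Frank and Tardos [11] used lattice reduction to shorten a real vector while preserving its signs on small integer vectors. Lemma 9 is a truncated analogue of their construction.

Alternating cuts with lattice-based dimension reduction is due to Grötschel, Lovász and Schrijver [15] and Jiang [17]. Lemma 8 is Jiang's potential argument, adapted to our setting. His method needs $O(n^2\ln\ln n/\ln n)$ valid cuts. Restarting after each inconsistency would charge this amount for every error of the best pruning, whereas Theorem 12 charges $O(n)$.

We use three algorithmic facts. Here a convex body has a separation oracle and lies between given balls of radii $2^{\pm\operatorname{poly}(n)}$.

1. For $2\le\kappa\le n$, a shortest nonzero lattice vector can be approximated within $\kappa^{O(n/\kappa)}$ in deterministic time $2^{O(\kappa)}$ times a polynomial in the input length [12, 23].
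2. In polynomial time, one can approximate a convex body by an ellipsoid within a polynomial factor, and approximately maximize a linear function over it [15].
3. The volume of a convex body has a fully polynomial randomized approximation scheme based on MCMC [10].

## 3 Our general algorithm

In this section the examples satisfy $\|x_t\|\le1$. We compete with a fixed vector $w$, $\|w\|\le1$, which is charged for
$$\nu_b(w)=|\{t:\ell_t\,w\cdot x_t<2^{-b}\}|$$
trials. Here $b$ is an integer with $1\le b\le n^{1/5}$. Fix an accuracy $\alpha\in(0,1/2)$ and put
$$\Lambda=n^{1/4},\qquad k=n^{3/4}\ln^2n,\qquad \rho=2^{-2b-6},$$
$$s_0=\lceil6\log_2n\rceil,\qquad s_1=\lceil n^{1/4}\rceil,\qquad \Gamma=(3\Lambda s_0)^2=O(\sqrt n\ln^2n).$$
The algorithm runs for at most $T$ trials. Until we choose $T$ in Theorem 5, we use only that $T\le2^n$.

### 3.1 Sorting examples into batches

We grow a tree. Each node has a symmetric matrix $P$ with eigenvalues in $[1/2,1/\rho]$, and the root has $P=I$. For an example $x$ at a given node, write
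$$X=P^{1/2}x,\qquad \Sigma=I-\rho P,\qquad Y=XX^{\mathsf T}-\Sigma .$$
Note that $0\preceq\Sigma\preceq I$.

A *test* is a symmetric matrix $H$ with $\|H\|\le1/2$, together with a *level* $s\in\{s_0,s_1\}$. It *fires* on $x$ if
$$\langle H,Y\rangle-\|H\|_F^2>\Lambda s. \tag{1}$$
Every test has its own child node. The child's matrix is $P^{1/2}(I-H)P^{1/2}$ with its eigenvalues clipped to $[1/2,1/\rho]$.

An example starts at the root. If a current test of its node fires, it moves to the child of the first such test. Otherwise the node *keeps* it.

Each node groups the examples it keeps into consecutive *batches*. Batch $j=0,1,\dots$ has size $2^{s_1+\lfloor j/n\rfloor}$. Thus a node has at most $n^2$ batches. If it keeps $N$ examples in all, then each of its batches has size at most
$$2^{s_1}+2N/n, \tag{2}$$
since a batch with $j\ge n$ follows $n$ complete batches of half its size.

For each level $s$, a batch is divided into $2^s$ equal consecutive *segments*. At the start of each segment, the node replaces its level-$s$ tests by the following.

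1. The tests $X'X'^{\mathsf T}/(4n)$, for $4^s$ vectors $X'$ drawn independently and uniformly from the earlier part of the batch. In the first segment there are none.
2. For $s=s_0$ only, the test $I/2$.
3. For $s=s_0$ only, the tests $\pm H/2$, where $H$ ranges over an orthonormal eigenbasis of $\sum Y\otimes Y$. The sum is over the earlier part of the batch, and $Y\otimes Y$ is the operator $H\mapsto\langle H,Y\rangle Y$ on symmetric matrices.

Because $I/2$ does not fire on it, every kept example satisfies
$$\|X\|^2\le 3n/2+2\Lambda s_0\le2n. \tag{3}$$
In particular, the tests in item 1 have norm at most $1/2$.

**Lemma 1** *Every example is kept by some node, and at most $\exp(O(bn^{3/4}))$ nodes are ever visited.*

**Proof:** Define the score of $x$ at a node to be
$$\ln\det P-\operatorname{tr}\big(P(xx^{\mathsf T}+\rho I)\big).$$
In an eigenbasis of $P$ this is $\sum_i(\ln\lambda_i-\lambda_i(x_i^2+\rho))$. Each summand is concave in $\lambda_i$ and has its maximum in $[1/2,1/\rho]$. Hence clipping never lowers the score.

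Since $\ln(1-h)\ge-h-h^2$ for $|h|\le1/2$, moving to the child of $H$ raises the score by at least
$$\ln\det(I-H)+\langle H,XX^{\mathsf T}+\rho P\rangle\ge\langle H,Y\rangle-\|H\|_F^2>\Lambda s.$$
The score is at least $-n$ at the root and at most $n\ln(1/\rho)-n$ everywhere. So the levels along the path of any example sum to at most $n^{3/4}\ln(1/\rho)$, and the path ends.

A node creates at most $n^22^s(4^s+2n^2+1)\le16^s/4$ tests of level $s$. Give each node the weight $16^{-S}$, where $S$ is the sum of the levels on its path. The children of a node have at most half its weight in total, so all the weights sum to at most 2. Every visited node has weight $\exp(-O(bn^{3/4}))$, which proves the bound. □

Let $X,X'$ be independent uniform members of a complete batch, and put $Z=X\cdot X'$. We call the batch *regular* if
$$\mathrm E\big[\langle H,Y\rangle^2\big]\le\Gamma\|H\|_F^2\quad\text{for all symmetric }H, \tag{4}$$
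$$\mathrm E\big[Z^4e^{|Z|/k}\big]\le n^{9/4}\ln^2n. \tag{5}$$
By Cauchy–Schwarz, applied to real and imaginary parts, (4) implies that every complex function $f$ on the batch satisfies
$$\|\mathrm E[fY]\|_F^2\le\Gamma\,\mathrm E|f|^2. \tag{6}$$
In particular, $C=\mathrm E[XX^{\mathsf T}]$ satisfies $\|C-\Sigma\|_F^2\le\Gamma$.

**Lemma 2** *With probability at least $1-e^{-n^3}$, every complete batch is regular.*

**Proof:** Consider a batch of size $B$. We first prove (4). Put $\Gamma_0=(2\Lambda s_0+1/2)^2$. At the start of a level-$s_0$ segment, let
$$\mathcal A=\sum(Y\otimes Y-\Gamma_0\,\mathrm{Id}),$$
summed over the earlier part of the batch. Let $\mathcal A_+$ be its positive part, and let $\Delta$ be the corresponding sum over the segment.

By (1), every example in the segment has $\langle H,Y\rangle^2\le\Gamma_0$ for each $H$ in the eigenbasis of item 3. Hence $\langle\mathcal A_+,\Delta\rangle\le0$. The Frobenius norm of the positive part is the distance to the negative semidefinite cone, so
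$$\|(\mathcal A+\Delta)_+\|_F^2\le\|\mathcal A_++\Delta\|_F^2\le\|\mathcal A_+\|_F^2+\|\Delta\|_F^2.$$
By (3), $\|Y\|_F\le3n$, and so $\|\Delta\|_F\le10n^2B/2^{s_0}$. After all $2^{s_0}$ segments we have $\|\mathcal A_+\|_F\le10n^2B/2^{s_0/2}\le B$. This gives (4), since $\Gamma_0+1\le\Gamma$.

We turn to (5). On at most $2^n$ points, sets of the form $\{X':|u\cdot X'|>r\}$ cut out $2^{O(n^2)}$ distinct subsets. The sample in item 1 misses a given subset of density at least $2^{-s}$ with probability at most $\exp(-2^s)\le e^{-n^6}$. At most $2T$ samples are drawn. So with the stated probability, none of them misses such a subset.

By (1) and (3), a kept example $X$ has $(X\cdot X')^2\le8n\Lambda s$ for every $X'$ in the current level-$s$ sample. This inequality therefore holds for all but a $2^{-s}$ fraction of the examples $X'$ in earlier segments. Two random examples lie in the same segment with probability $2^{-s}$, so
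$$\Pr[Z^2>8n\Lambda s]\le3\cdot2^{-s}\qquad(s=s_0,s_1).$$
We also have $|Z|\le2n$, $8n\Lambda s_1\le k^2$, and $\mathrm E[Z^2]=\|C\|_F^2\le4n$. Splitting at the two thresholds gives
$$\mathrm E\big[Z^4e^{|Z|/k}\big]\le32e\,n^2\Lambda s_0+3e\,(2n)^4n^{-6}+3(2n)^4e^{2n/k}2^{-s_1}.$$
The first term is $O(n^{9/4}\ln n)$ and the other two tend to zero. □

### 3.2 Refining an estimate of the target

For a complete batch and $\zeta\in\mathbb R^n$, define
$$\Psi(\zeta)=\mathrm E\Big[X\exp\Big(i\,\zeta\cdot X+\frac{\|X\|^2}{2k}\Big)\Big]\in\mathbb C^n.$$
This vector can be computed from the batch. Suppose that $\zeta$ is a noisy copy of a frequency $u$ at which the characteristic function of the batch is large. The next lemma shows that $\Psi(\zeta)$ then exposes the noise, which can be subtracted.

**Lemma 3** *Fix a regular batch and $u\in\mathbb R^n$. Let $f=e^{iu\cdot X}$ and $\phi=\mathrm E[f]$. If $g$ is a standard Gaussian vector, then*
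$$\mathrm E_g\Big\|\Psi\Big(u+\frac g{\sqrt k}\Big)-\mathrm E[fX]-\frac{i\phi\,\Sigma g}{\sqrt k}\Big\|^2\le\frac12 .$$

**Proof:** Define $A$ and $A_2$ by
$$A(X)=\exp\Big(\frac{i\,g\cdot X}{\sqrt k}+\frac{\|X\|^2}{2k}\Big)=1+\frac{i\,g\cdot X}{\sqrt k}+A_2(X).$$
Gaussian integration gives $\mathrm E_g[A(X)]=1$, $\mathrm E_g[gA(X)]=iX/\sqrt k$, and $\mathrm E_g[A(X)\overline{A(X')}]=e^{Z/k}$. It follows that
$$\mathrm E_g\big[A_2(X)\overline{A_2(X')}\big]=e^{Z/k}-1-Z/k.$$

The vector to be bounded equals $(i/\sqrt k)\,\mathrm E[fY]\,g+\mathrm E[fXA_2(X)]$. By (6), the first term has mean squared norm at most $\Gamma/k=o(1)$. By Taylor's theorem, the second has mean squared norm
$$\mathrm E\big[f(X)\overline{f(X')}\,Z(e^{Z/k}-1-Z/k)\big]\le\frac{\|\mathrm E[fX^{\otimes3}]\|_F^2}{2k^2}+\frac{\mathrm E[Z^4e^{|Z|/k}]}{6k^3}.$$
The last fraction is $o(1)$ by (5).

For the other fraction, write $\mathrm E[fX_jXX^{\mathsf T}]=\mathrm E[fX_jY]+\mathrm E[fX_j]\Sigma$. We have $\|\mathrm E[fX]\|^2\le\|C\|\le1+\sqrt\Gamma$. Summing over $j$ and using (3) and (6),
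$$\|\mathrm E[fX^{\otimes3}]\|_F^2\le4n\Gamma+2n(1+\sqrt\Gamma)=o(k^2).$$
Thus both terms have mean squared norm $o(1)$. □

At a given node, put $\bar w=P^{-1/2}w$. Then
$$\bar w\cdot X=w\cdot x,\qquad\|\bar w\|\le2,\qquad\|\bar w-\Sigma\bar w\|=\rho\|P^{1/2}w\|\le2^{-b}/8. \tag{7}$$
Let $J=\lceil4/\alpha\rceil$ and $\tau=\alpha/(100J)$. A complete batch is *crowded at scale $\sigma$* if $\Pr[|\bar w\cdot X|<\tau\sigma]\ge\alpha$.

The following procedure Refine$(\hat w,\sigma)$ uses a complete batch but no labels.

1. Choose $j$ uniformly from $\{1,\dots,J-1\}$, and set $\xi=100j/(\alpha\sigma)$.
2. Draw $\zeta$ from the Gaussian distribution $N(\xi\hat w,I/k)$.
3. Let $U$ be the span of $\Sigma\zeta$, the real and imaginary parts of $\Psi(\zeta)$, and the eigenvectors of $C$ with eigenvalue above 2.
4. Return a uniform point of the ball in $U$ of radius $2\sigma$ centered at the projection of $\hat w$.

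**Lemma 4** *Suppose that $\sigma\ge2^{-b}$, that $\|\bar w-\hat w\|\le\sigma$, and that the batch is regular and crowded at scale $\sigma$. Then Refine returns a point within $\sigma/2$ of $\bar w$ with probability at least $q=e^{-O(k)}$.*

**Proof:** The function $|J^{-1}\sum_{j=0}^{J-1}e^{ij\theta}|^2$ is at least $1/2$ when $|\theta|\le1/J$. Substitute $\theta=100\,\bar w\cdot X/(\alpha\sigma)$. Since the batch is crowded, the expectation is at least $\alpha/2$.

When the square is expanded, the diagonal terms contribute $1/J\le\alpha/4$. So for one of the choices in Step 1, $\phi=\mathrm E[e^{i\xi\bar w\cdot X}]$ satisfies $|\phi|\ge\alpha/4$. Condition on this choice, and put $u=\xi\bar w$ and $f=e^{iu\cdot X}$.

Let $\mathcal E$ be the event
$$\|\Psi(\zeta)-\mathrm E[fX]-i\phi\,\Sigma(\zeta-u)\|\le1. \tag{8}$$
By Lemma 3, $\mathcal E$ has probability at least $1/2$ under $N(u,I/k)$. The density of that distribution relative to the one in Step 2 has second moment $\exp(k\xi^2\|\bar w-\hat w\|^2)$. By Cauchy–Schwarz, $\mathcal E$ occurs in Step 2 with probability at least $\frac14\exp(-k(100J/\alpha)^2)$.

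Suppose that $\mathcal E$ occurs, and project (8) onto $U^\perp$. The vectors $\Psi(\zeta)$ and $\Sigma\zeta$ vanish. The projection of $\mathrm E[fX]$ has norm at most $\sqrt2$, because $\mathrm E[(v\cdot X)^2]\le2$ for every unit vector $v\in U^\perp$. Therefore
$$\operatorname{dist}(\Sigma\bar w,U)\le\frac{1+\sqrt2}{\xi|\phi|}\le\frac\sigma8 .$$
By (7), $\operatorname{dist}(\bar w,U)\le\sigma/4$.

Finally, $\dim U\le\Gamma+3$, since $\|C-\Sigma\|_F^2\le\Gamma$ and $\Sigma\preceq I$. So Step 4 lands within $\sigma/4$ of the projection of $\bar w$ with probability at least $8^{-\Gamma-3}$. Multiplying the probabilities for Steps 1, 2 and 4 completes the proof. □

### 3.3 Forecasting

Each node maintains a list of *candidates*. A candidate has a rank $r\in\{0,\dots,b+1\}$ and a scale $\sigma_r=2^{1-r}$. Initially the only candidate is the zero vector, of rank 0.

When a batch is completed, we run Refine$(\hat w,\sigma_r)$ independently $\lceil n^3/q\rceil$ times for each existing candidate $\hat w$ of rank $r\le b$. The outputs become candidates of rank $r+1$. A candidate has at most $n^2\lceil n^3/q\rceil$ direct successors, so a node has $e^{O(bk)}$ candidates.

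For a candidate $\hat w$ of scale $\sigma$, let $X_0$ be $\hat w\cdot X/(2\sigma\sqrt{2n})$ clipped to $[-1,1]$. We introduce one feature for each choice of a node, a batch, a candidate present when that batch begins, and a monomial of degree at most $d$ in $(X_0,X/\sqrt{2n})$. The degree $d=O(\sqrt n)$ is fixed below. The feature equals the monomial on examples of that batch and is zero elsewhere.

Let $\Phi_t$ be the feature vector in trial $t$. We run a Perceptron on these vectors. Starting from $v_1=0$, it forecasts $v_t\cdot\Phi_t$ clipped to $[-1,1]$. It adds $\ell_t\Phi_t/\sqrt T$ to its weights whenever $\ell_t\,v_t\cdot\Phi_t<1$.

**Theorem 5** *There is a horizon $T=\exp(O(bn^{3/4}\ln^2n))$ for which this forecaster uses time $T^{O(1)}$ per trial and has the following property. For each fixed $w$ and each sequence of at most $T$ trials, with probability at least $1-2^{-n^2}$ its total loss is at most $\nu_b(w)+4\alpha T$.*

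**Proof:** At each node we assign a *reference* candidate to every batch, starting with the zero vector. Suppose that a batch is complete, its reference has rank $r\le b$, and it is crowded at scale $\sigma_r$. Then the next reference is a new candidate of rank $r+1$ within $\sigma_{r+1}$ of $\bar w$. Otherwise the reference is unchanged.

By Lemmas 2 and 4, all the required candidates exist, except with probability $(T+1)e^{-n^3}\le2^{-n^2}$. Every reference of scale $\sigma$ is then within $\sigma$ of $\bar w$.

Call a trial *exceptional* if $2^{-b}\le|w\cdot x_t|<\tau\sigma$, where $\sigma$ is the scale of its reference. There are no exceptional trials at rank $b+1$. At lower ranks, a node has at most $b+1$ crowded batches and one incomplete batch. In each of its other batches, at most an $\alpha$ fraction of the trials are exceptional. By (2) and Lemma 1, the number of exceptional trials is at most
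$$\alpha T+2(b+2)T/n+e^{O(bk)}. \tag{10}$$

For an example with reference $\hat w$ of scale $\sigma$, put
$$z=\frac13\Big(2X_0+\frac{(\bar w-\hat w)\cdot X}{\sigma\sqrt{2n}}\Big)\in[-1,1].$$
If $X_0$ was not clipped, then $z=w\cdot x/(3\sigma\sqrt{2n})$. If it was clipped, then $|z|\ge1/3$, and both $z$ and $w\cdot x$ have the sign of $X_0$. Thus in any non-exceptional trial that is not counted by $\nu_b(w)$,
$$\ell_tz\ge\mu:=\tau/(3\sqrt{2n}).$$

By Jackson's theorem, there is a polynomial $\pi$ of degree $d=O(1/(\alpha\mu))=O(\sqrt n)$ with $|\pi|\le1$ on $[-1,1]$ and $|\pi(z)-\operatorname{sign}z|\le\alpha$ for $\mu\le|z|\le1$. Its Chebyshev expansion shows that its coefficients have absolute sum at most $3^{d+1}$. Hence, within a batch, $\pi(z)$ is a combination of our features whose coefficients have absolute sum $n^{O(d)}$.

Combining all batches gives a vector $c$ with $c\cdot\Phi_t=\pi(z)$ in every trial. Both $\|c\|$ and $\|\Phi_t\|$ are at most some $D=e^{O(bk)}$ that does not depend on $T$.

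The Perceptron is on-line gradient descent on the hinge loss, so [27]
$$\sum_t(1-\ell_t\,v_t\cdot\Phi_t)_+\le\sum_t(1-\ell_t\,c\cdot\Phi_t)_++D^2\sqrt T.$$
Our loss is at most half the left side. Each summand on the right is at most 2. It is at most $\alpha$ unless the trial is exceptional or counted by $\nu_b(w)$.

Choose $T=e^{O(bk)}$ so large that $D^2\sqrt T\le\alpha T$ and (10) is at most $3\alpha T$. This gives the loss bound. Since $bk=o(n)$, we have $T\le2^n$, as assumed. The numbers of tests, candidates and features are all $T^{O(1)}$, which gives the time bound. □

## 4 Applications to pruning ensembles

### 4.1 Votes of bounded precision

We first convert a bound over a fixed horizon into a mistake bound for sequences of any length.

**Lemma 6** *Let $0<\eta<1/4$ and $\eta^{-2}\le T\le2^n$. Suppose that on every sequence of at most $T$ trials, a forecaster has loss at most $\nu+\eta^2T$ with probability at least $1-2^{-n}$. Then there is an algorithm, with essentially the same time per trial, whose expected number of mistakes on any sequence is at most*
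$$\frac{\mathrm E[\nu]+T}{(1-\eta)(1-2\eta)}.$$

**Proof:** If $|\hat y_t|>1-2\eta$, predict $\operatorname{sign}\hat y_t$. When such a prediction is correct, discard the trial and restore the forecaster's previous state. If $|\hat y_t|\le1-2\eta$, predict $+1$ with probability $(1+\hat y_t)/2$. Restart the forecaster after every $T$ undiscarded trials.

Let $L$ be the forecaster's total loss on undiscarded trials. The expected number of mistakes is at most $\mathrm E[L]/(1-\eta)$. Each undiscarded trial has loss at least $\eta$, so there are at most $1+L/(\eta T)$ runs. Failure of the assumed bound adds at most $2^{-n}T\le1$ to the expected loss of a run. Therefore
$$\mathrm E[L]\le\mathrm E[\nu]+2\eta^2T\Big(1+\frac{\mathrm E[L]}{\eta T}\Big),$$
and rearranging proves the lemma. □

**Corollary 7** *Fix $\epsilon>0$. Suppose that the votes are integers of absolute value at most $2^b$, where $b\le n^{1/6}$. Then there is an algorithm with time $S$ per trial and at most $(1+\epsilon)\mathrm E[\nu]+S$ expected mistakes, where $S=\exp(O((b+\ln n)n^{3/4}\ln^2n))$.*

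**Proof:** Map $x$ to $(x,1/2)/(2^b\sqrt{n+1})$, and $p$ to $(p,1)/\sqrt{n+1}$. Both images lie in the unit ball. Their inner product has sign $\operatorname{sign}(p\cdot x)$ and absolute value at least $2^{-b-1}/(n+1)$. Apply Theorem 5 in dimension $n+1$, take a union bound over the prunings, and apply Lemma 6. □

### 4.2 Arbitrary real votes

A *state* consists of a subspace $V$ spanned by integer vectors and a convex body $K\subset V$ with 0 in its relative interior. Put
$$L=V\cap\mathbb Z^n,\qquad L^*=\{v\in V:v\cdot L\subseteq\mathbb Z\},\qquad\omega_K(v)=\max_{u\in K}|v\cdot u|.$$

The procedure Reduce has parameters $R\ge1$ and $\kappa$. It works as follows.

1. Compute a Euclidean norm $|\cdot|$ on $V$ with $\omega_K\le|\cdot|\le\operatorname{poly}(n)\,\omega_K$.
2. Find an approximately shortest nonzero $v\in L^*$ in this norm, using the parameter $\kappa$ of Section 2.3.
3. If $|v|<1/R$, intersect $V$ and $K$ with $v^\perp$ and repeat. Otherwise, or if $V=\{0\}$, stop.

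Reduce preserves every integer point $p\in RK$, since $v\cdot p$ is an integer of absolute value less than 1. When it stops, every nonzero $v\in L^*$ has $\omega_K(v)\ge1/(\chi R)$, where $\chi=\operatorname{poly}(n)\,\kappa^{O(n/\kappa)}$.

A *step* replaces $K$ by a convex body $K'$ such that
$$K/2\subseteq K'\subseteq K,\qquad\operatorname{vol}K'\le\tfrac89\operatorname{vol}K,$$
and then calls Reduce.

**Lemma 8** *Starting from the unit $\ell_1$ or $\ell_2$ ball in $\mathbb R^n$, any sequence of steps has length $O(n\ln(n\chi R))$.*

**Proof:** We track $\Theta=\operatorname{vol}(K)/\det L$, with $\Theta=1$ when $V=\{0\}$. Initially $\Theta\le2^n$. Whenever Reduce is called, and also in the final state, every nonzero $v\in L^*$ has $\omega_K(v)\ge\omega_0:=1/(2\chi R)$.

We claim that passing from such a state to a rational subspace $V'$ of codimension $j$ multiplies $\Theta$ by at most $(n^3/\omega_0)^j$. Let $\bar K$ and $\bar L$ be the projections of $K$ and $L$ onto $V\cap V'^\perp$. Then $\det L=\det(L\cap V')\det\bar L$ and $\bar L^*\subseteq L^*$. The Rogers–Shephard inequality [24] states that
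$$\operatorname{vol}(K\cap V')\operatorname{vol}(\bar K)\le\binom{\dim V}{j}\operatorname{vol}(K).$$
So it suffices to show that $\operatorname{vol}(\bar K)/\det\bar L\ge(\omega_0/j^2)^j$.

Let $\mathbb B$ be the unit ball in dimension $j$. By John's theorem, $c+A\mathbb B\subseteq\bar K\subseteq c+jA\mathbb B$ for some $c$ and $A$. Since $0\in\bar K$, we have $\omega_K(v)\le2j\|A^{\mathsf T}v\|$ for $v\in\bar L^*$. By Minkowski's theorem, some nonzero $v\in\bar L^*$ satisfies
$$\|A^{\mathsf T}v\|\le\sqrt j\,\big(|\det A|/\det\bar L\big)^{1/j}.$$
Together with $\operatorname{vol}\mathbb B\ge(2/\sqrt j)^j$, these inequalities prove the claim.

Apply the claim to each call of Reduce, and then to the final state with $V'=\{0\}$. The codimensions sum to $n$. After $m$ steps we obtain $1\le2^n(8/9)^m(n^3/\omega_0)^n$, which proves the lemma. □

The numbers involved stay small. After $m$ steps, $K$ contains a ball in $V$ of radius $2^{-m}/\sqrt n$ about 0. So each vector used by Reduce has length at most $2^m\sqrt n$, and each intersection multiplies $\det L$ by at most this length. Hence for polynomial $m$, a reduced basis of $L$ has polynomial bit length.

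For the rest of this subsection take $R=n$ and $\kappa=\lceil n^{11/12}\rceil$. Lemma 8 bounds the number of steps by $m^*=O(n^{13/12}\ln n)$.

Our bodies are ellipsoids $K=\{u\in V:\|u\|_Q\le1\}$, where $\|u\|_Q^2=u^{\mathsf T}Qu$ and $Q$ is positive definite on $\mathbb R^n$. Initially $Q=I$. A state reached after $m$ steps *holds* a pruning $p$ if
$$p\in V\quad\text{and}\quad\|p\|_Q^2\le n+3m.$$
The initial state holds every pruning. A held pruning has $\|p\|_Q\le n=R$, since $n+3m^*\le n^2$.

Put $a=\lceil n^{1/6}\rceil$ and $\lambda=1/(8n)$. Given a state $(V_0,Q_0)$ and a vote vector $x$, the procedure Compress does the following for $j=0,\dots,a-1$.

1. If $x$ is orthogonal to $V_j$, stop.
2. Let $y_j$ maximize $x\cdot y$ over the current ellipsoid, and put $f_j=Q_jy_j$.
3. Set $Q_{j+1}=Q_j+3f_jf_j^{\mathsf T}$, and obtain $V_{j+1}$ by calling Reduce.

As a linear function on $V_j$, the vector $f_j$ is a positive multiple of $x$. On all of $\mathbb R^n$ it satisfies $|f_j\cdot u|\le\|u\|_{Q_j}$, with equality at $y_j$. Hence $Q_j\preceq Q_{j+1}\preceq4Q_j$, and the update halves the volume. So each iteration is a step.

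If $a'\le a$ steps were made, Compress returns the final state and the affine function
$$\tilde x(u)=\sum_{j<a'}\lambda^jf_j\cdot u+\lambda^{a'}.$$

**Lemma 9** *If $(V_0,Q_0)$ holds $p$, then at least one of the following is true.*

*(A) $\operatorname{sign}(p\cdot x)\,\tilde x(p)\ge\lambda^a/2$.*

*(B) Compress makes $a$ steps, and its final state holds $p$.*

**Proof:** If state $j$ holds $p$ and $|f_j\cdot p|\le1$, then state $j+1$ holds $p$.

Suppose that there is a first index $j$ with $|f_j\cdot p|>1$. States $0,\dots,j$ hold $p$. So the terms of $\tilde x(p)$ with these indices all have the sign of $p\cdot x$, and their sum has absolute value at least $\lambda^j$.

For $i>j$ we have $|f_i\cdot p|\le2^{i-j}\|p\|_{Q_j}\le2^{i-j}n$. The remaining terms therefore have absolute sum at most
$$\lambda^j\Big(n\sum_{i\ge1}(2\lambda)^i+\lambda\Big)\le\lambda^j/2.$$
This gives (A).

If there is no such index, the final state holds $p$. When $a'=a$, this is (B). When $a'<a$, the vector $x$ is orthogonal to $V_{a'}$, so $p\cdot x=0$. Then every $f_j\cdot p$ is zero and $\tilde x(p)=\lambda^{a'}$, which gives (A). □

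**Theorem 10** *Fix $\epsilon>0$. For ensembles with arbitrary real votes, there is an on-line algorithm with time $S$ per trial and at most $(1+\epsilon)\mathrm E[\nu]+S$ expected mistakes, where $S=\exp(O(n^{11/12}\ln^3n))$.*

**Proof:** For a state $(V_0,Q_0)$ that holds $p$, define
$$x^\circ=\frac13\Big(Q_0^{-1/2}\sum_{j<a'}\lambda^jf_j,\ \lambda^{a'}\Big),\qquad w=\frac1{2n}\big(Q_0^{1/2}p,\ 1\big).$$
Both vectors lie in the unit ball of $\mathbb R^{n+1}$, since $\|Q_0^{-1/2}f_j\|\le2^j$ and $\|p\|_{Q_0}\le n$. The vector $x^\circ$ does not depend on $p$, and $w$ does not depend on $x$.

We have $w\cdot x^\circ=\tilde x(p)/(6n)$. So in case (A), $w$ reproduces the prediction of $p$ with margin at least $2^{-b}$, for some $b=O(n^{1/6}\ln n)$. Let $T=\exp(O(n^{11/12}\ln^3n))$ be the horizon of Theorem 5 for this $b$.

Put $G=\lfloor m^*/a\rfloor$ and $N=\lceil G/\alpha\rceil$. We build a forecaster for $N$ consecutive *blocks* of $T$ trials. After each block, draw $n^3$ of its examples independently and uniformly.

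An *expert* specifies at most $G$ blocks and, for each of them, one of the $n^3$ draws. It maintains a state, starting from $(\mathbb R^n,I)$. During a block it leaves this state fixed, and runs a fresh copy of the forecaster of Theorem 5 on the vectors $x^\circ$. After a specified block, it adopts the final state of Compress on the specified example.

There are at most $(Nn^3+1)^G=\exp(O(n^{11/12}\ln^2n))$ experts. We combine them with WM, which adds at most $\alpha NT$ to the loss of the best one. Each call of Compress takes time $2^{O(\kappa)}$, so the time per trial is as claimed.

Fix a pruning $p$. We select an expert whose state always holds $p$. Call a block *lost* if (A) fails in more than $\alpha T$ of its trials. After a lost block, select a drawn example on which (A) fails. One exists except with probability $e^{-\alpha n^3}$. By Lemma 9, the resulting state holds $p$ and has advanced by $a$ steps. By Lemma 8, at most $G$ blocks are lost, so these selections do define an expert.

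In any block that is not lost, Theorem 5 bounds this expert's loss by the mistakes of $p$ in the block plus $5\alpha T$. To justify this for the expert selected, take a union bound over all prunings, experts and blocks such that the expert's state holds the pruning. In each case $w$ is determined before the block begins. The total failure probability, including that of the draws, is less than $2^{-n}$.

The lost blocks contribute at most $GT\le\alpha NT$. So with probability at least $1-2^{-n}$, the combined loss is at most $\nu+7\alpha NT$. Apply Lemma 6 with horizon $NT$, with $\alpha=\eta^2/7$, and with $\eta$ sufficiently small in terms of $\epsilon$. □

### 4.3 Polynomial time

We now use every point of $V$ as an expert. The point $u$ has weight $e^{-F(u)}$, where $F$ is convex and positively homogeneous, and $K=\{u\in V:F(u)\le1\}$. Initially $F(u)=\|u\|_1$.

If $x$ is orthogonal to $V$, we predict $+1$. Otherwise the two weighted sums are
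$$W^\pm=\int_{u\in V:\ \pm x\cdot u\ge0}e^{-F(u)}\,du=(\dim V)!\ \operatorname{vol}\{u\in K:\pm x\cdot u\ge0\}.$$
We estimate each within a factor $\sqrt2$ by MCMC, and predict according to the larger estimate. When the estimates are accurate, the predicted side has at least a third of the total weight.

After such a prediction is found to be wrong, with true label $\ell$, we compute a positive multiple $f$ of the function $u\mapsto-\ell\,x\cdot u$ such that $1/2\le\max_Kf\le1$. We replace $F$ by $F+\max(f,0)$ and call Reduce.

**Lemma 11** *The update at most doubles $F$, and it leaves $F$ unchanged at points that predicted correctly. If the estimates were accurate, it is a step.*

**Proof:** We have $f\le F$ by homogeneity, and $f\le0$ at points that predicted correctly. This proves the first statement and the inclusions required of a step.

Choose $u_0$ with $f(u_0)=1$ and $F(u_0)\le2$. Let $W(s)$ be the weight of $\{u:f(u)\ge s\}$. For $s\ge0$ we have $F(u+su_0)\le F(u)+2s$, so translation gives $W(s)\ge e^{-2s}W(0)$. The weight removed by the update is therefore
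$$\int_{f\ge0}(1-e^{-f})e^{-F}=\int_0^\infty e^{-s}W(s)\,ds\ge W(0)/3.$$
Here $W(0)$ is the weight of the predicted side. So the total weight, which is proportional to $\operatorname{vol}K$, falls by at least a ninth. □

**Theorem 12** *For ensembles with arbitrary real votes, there is an algorithm that with probability at least $1-\delta$ makes*
$$O\big(n\nu+n^2\ln\ln n/\ln n\big)$$
*mistakes. Its time in trial $t$ is polynomial in $n$ and $\ln(t/\delta)$.*

**Proof:** Put $r=\lceil n\ln\ln n/\ln n\rceil$, $R=n2^r$ and $\kappa=\lceil\ln n\rceil$. Then Reduce takes polynomial time, and Lemma 8 allows $O(nr)$ steps.

Let the estimates in trial $t$ fail with probability at most $\delta/(2t^2)$. Restart the algorithm after $r+1$ mistakes on examples orthogonal to $V$. Restart it also if the number of updates exceeds the bound of Lemma 8. This second rule ensures the time bound, and it is never invoked when all estimates are accurate. Assume that they are.

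By Lemma 11, a pruning with at most $r$ mistakes in the current run has $F(p)\le R$, and so remains in $V$. A pruning in $V$ shares each of our mistakes on examples orthogonal to $V$. Hence every pruning makes more than $r$ mistakes in each completed run. There are at most $1+\nu/r$ runs, and each contains $O(nr)$ mistakes. □

The same update applies to arbitrary halfspaces with a margin. Restarting a noise-free cutting-plane learner [21] would multiply the noise term by $b+\ln n$. The next bound avoids this.

**Corollary 13** *Suppose that $\|x_t\|\le1$. Without Reduce or restarts, the algorithm above makes $O(n(\nu_b(w)+b+\ln n))$ mistakes for every $b\ge1$ and $\|w\|\le1$, with probability at least $1-\delta$. Its time in trial $t$ is polynomial in $n$, $\ln(t/\delta)$ and the number of mistakes so far.*

**Proof:** On the ball of radius $2^{-b}$ about $w$, the function $F$ starts at no more than $2\sqrt n$ and changes only in trials counted by $\nu_b(w)$. By Lemma 11, $K$ always contains a ball of radius $2^{-b-\nu_b(w)-1}/\sqrt n$. Initially $K$ lies in the unit ball, and each mistake multiplies its volume by at most $8/9$. □

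## 5 Conclusions and future work

Competing on-line with the best of the $2^n$ prunings of an ensemble does not require exponential time. Ratio $1+\epsilon$ is attainable with subexponential time and additive term, and ratio $O(n)$ is attainable in polynomial time. Both results hold for adversarial examples and arbitrary real votes.

These results are asymptotic, and we do not claim that the subexponential algorithm is practical or that its exponents are optimal. Its additive term is also much larger than the $O(n)$ of WM. The main open question is whether $O(\nu)+\operatorname{poly}(n)$ mistakes can be achieved in time $2^{o(n)}$ per trial.

The exponent $3/4$ balances the size of the tree in Lemma 1 against the third- and fourth-order error terms in Lemma 3. Any improvement there would carry over to Theorem 10. It also remains open whether a polynomial-time algorithm can attain ratio $n^{1-c}$ for some $c>0$.
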